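# On the Price of Separability for Secure Multiple Unicast Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends private messages to $m$ destinations over a directed acyclic network with unit capacity edges, and a passive adversary taps an unknown set of $k$ edges. Known capacity-achieving schemes split the network into multicast subnetworks, so that it behaves as a two-layer network. This paper determines how far this approach reaches on arbitrary topologies. If every relay has min-cut at least $k$ from the source, as is always the case for $k=1$, nothing is lost: the secure capacity region is achieved by relays that only forward. Without this condition, for every $k\ge2$, forwarding may achieve an arbitrarily small fraction of the capacity. Multicast subnetworks, even with fractional edge sharing and nonlinear codes, achieve in the worst case a fraction $(1+o(1))/k$ of the region. When $k$ is unrestricted, their worst-case fraction of the sum capacity is $\Theta(1/\sqrt m)$. Finally, combining $k$ incoming edges per transmission always achieves the capacity, while combining $k-1$ in general does not.

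## I. Introduction

Without an adversary, a source can serve private messages to many destinations by routing alone. Secrecy changes the problem. The messages remain private, but the keys that protect them can be shared, and sharing is what makes network coding useful. This paper asks how much coding inside the network secrecy requires.

We consider a directed acyclic network with unit capacity edges, one source and $m$ destinations. Only the source has randomness, and an adversary observes at most $k$ edges. Agarwal, Cardone and Fragouli found the secure capacity region for $m=2$ [2], [3], and then for *separable* networks with $k=1$ or $m=3$ [1]. A separable network splits into edge disjoint subnetworks, each of which multicasts to a subset of the destinations. It therefore acts as a *two-layer* network, in which every destination sees a subset of the source packets.

Not every network is separable when $m\ge3$ [2]. This alone does not rule out the method. One could discard edges, adapt the subnetworks to the target rates, and let them share edges. We call the result a *separable scheme*. We also study schemes of *fan-in* $d$, in which a relay combines at most $d$ incoming edges per transmission. Our results are as follows.

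1. If every relay has min-cut at least $k$, then forwarding achieves the secure capacity region. In particular, for $k=1$ every network reduces to two-layer networks with no loss. On any network, fan-in $k$ suffices, whatever the rates and $m$ (Theorem 2).
2. Fan-in $d<k$ may achieve only a fraction $d/k$ of the capacity, and the worst-case fraction is exponentially small in $k/d$. For forwarding it drops from one at $k=1$ to zero at $k=2$ (Theorem 4).
3. Separable schemes are suboptimal on some network for every $k\ge2$. Their worst-case fraction of the region is $(1+o(1))/k$ as $k\to\infty$ (Theorem 5).
4. With $m$ destinations and unrestricted $k$, their worst-case fraction of the sum capacity, and of the largest common rate, is $\Theta(1/\sqrt m)$ (Theorem 8).

Thus, on general networks, relays must mix traffic meant for different sets of destinations, and no precoding at the source can replace this.

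**Related Work.** Secure multicast was solved by Cai and Yeung [4]. For our traffic, the cut-set outer bound is due to [2], [3]. Its tightness on all networks serves as our benchmark. We obtain it from Rado's theorem [5] by choosing the decoders before the encoder, as in random binning [6]. It can also be derived from Lovász's theorem on generic sections of subspaces [7], [8].

Theorem 2 is a secure multiple unicast counterpart of a result of Wu, Jain and Kung [9], who showed that multicast needs no coding on edges that enter destinations. Passing to a minimal network is a classical device [10]–[12]. For multicast it bounds the fan-in by the rate, whereas our bound depends only on $k$.

Unbounded coding gains are known without secrecy for multicast [13] and for multiple unicast with several sources [14]. Our networks borrow the combination and butterfly patterns of these works. The guarantee $1/(k+1)$ in Theorem 5 is essentially that of the two-phase scheme in [2]; the new part is the matching converse. Its proof adapts the hitting estimate for expander walks [15].

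**Paper Organization.** Section II defines the model and the two classes of schemes. Section III describes the code used at the source. Sections IV and V treat bounded fan-in. Sections VI and VII treat separable schemes, in terms of $k$ and of $m$, respectively.

## II. System Model and Problem Formulation

**Notation:** $[m]=\{1,\dots,m\}$ and $R(\mathcal A)=\sum_{i\in\mathcal A}R_i$. Entropies are in $q$-ary units, and $\mathbf 1$ is the all-one tuple.

The network $\mathcal G$ is a directed acyclic graph, possibly with parallel edges. The source $S$ has no incoming edges, and the destinations $D_1,\dots,D_m$ have no outgoing edges. The other nodes are *relays*, and every node is reachable from $S$. We write $M_{\mathcal A}$ for the min-cut between $S$ and $\{D_i:i\in\mathcal A\}$. Throughout, $k\ge1$ and $M_{\{i\}}>k$ for all $i$, since any other destination has secure rate zero.

In a block of length $n$, edge $e$ carries a word $X_e$ of $n$ symbols from a field $\mathbb F_q$, which the designer chooses. The source encodes independent messages $W_1,\dots,W_m$ using private randomness, and the relays are deterministic. The rates are $R_i=H(W_i)/n$. Each $D_i$ must decode $W_i$ with zero error. We require $I(W_{[m]};X_{\mathcal Z})=0$ for every set $\mathcal Z$ of at most $k$ edges, where $\mathcal Z$ is fixed during the block.

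The *secure capacity region* $\mathcal C$ is the closure of the set of achievable rate tuples. By [2, Theorem 1], every $R\in\mathcal C$ satisfies

$$R(\mathcal A)\le M_{\mathcal A}-k,\qquad \emptyset\ne\mathcal A\subseteq[m].\tag{1}$$

**Definition 1 (Streams).** A scheme is *split into streams* if $X_e=(X_{s,e})_s$, where $s$ ranges over a finite set and the following hold.

- Stream $s$ has a *payload* $P_s$ and *shares* $c_s(e)\ge0$, with $\sum_sc_s(e)\le1$ and $H(X_{s,e})\le nc_s(e)$.
- If $e$ leaves $S$, then $X_{s,e}$ is a function of $P_s$. Otherwise it is a function of the $X_{s,f}$ on the edges $f$ that enter $\mathrm{tail}(e)$.

The source may compute all payloads jointly, in any way, from the messages and its randomness.

**Definition 2 (Separable Scheme).** A scheme split into streams is *separable* if each stream $s$ is addressed to a set $\mathcal J_s\subseteq[m]$ as follows. Every $D_i$ with $i\in\mathcal J_s$ recovers $P_s$ from what it receives in stream $s$, and $D_i$ decodes $W_i$ from the payloads addressed to it.

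**Definition 3 (Fan-In).** A scheme split into streams has *fan-in* $d$ if every $X_{s,e}$ sent by a relay is a function of the $X_{s,f}$ on at most $d$ edges $f$. These edges are fixed in advance for each pair $(s,e)$.

**Remark 1.** The schemes of [1] are separable with shares in $\{0,1\}$. Our definitions also allow time sharing, fractional shares and nonlinear codes. A *forwarding* scheme, in which relays copy packets along fixed routes, is separable and has fan-in one: take one stream per source packet.

Let $\sigma_k$ be the largest number such that, on every network, $\sigma_k\mathcal C$ lies in the closure of the rates achieved by separable schemes. Define $\mu_{k,d}$ in the same way for schemes of fan-in $d$.

## III. Secure Transmission Scheme

All our schemes apply the same outer code to a linear network code. Let the network code have block length $n$ and input vector $X$. Let $U_i$ be a space of linear forms in $X$ that $D_i$ can compute, and put $U_{\mathcal A}=\sum_{i\in\mathcal A}U_i$. Let $E_{\mathcal Z}$ be the span of the forms carried by the edges in $\mathcal Z$.

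**Lemma 1.** *Suppose that $R\ge0$ satisfies*

$$nR(\mathcal A)\le\dim(U_{\mathcal A}+E_{\mathcal Z})-\dim E_{\mathcal Z}\tag{2}$$

*for all $\mathcal A\subseteq[m]$ and $|\mathcal Z|\le k$. Then rates arbitrarily close to $R$ are securely achievable. The relays run repetitions of the given code over an extension field, and $D_i$ uses only the forms in $U_i$.*

*Proof.* By repeating the code and rounding down, we may assume that each $nR_i$ is an integer. Rado's theorem [5] states that a finite list of subspaces has linearly independent representatives if every $j$ of them span dimension at least $j$. Apply it modulo $E_{\mathcal Z}$ to the list containing $nR_i$ copies of each $U_i$. By (2), we can pick $nR_i$ forms from each $U_i$ so that all of them are independent modulo $E_{\mathcal Z}$.

This independence is certified by a nonzero polynomial in the coordinates of the chosen forms. Over a large extension field, one choice therefore works for all $\mathcal Z$. Let $T$ be the matrix whose rows are the chosen forms.

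Take uniform messages, and let the source draw $X$ uniformly from the solutions of $TX=W_{[m]}$. Each destination computes its own rows of $TX$. Moreover, $X$ is uniform and the row space of $T$ meets $E_{\mathcal Z}$ only in zero. Hence $W_{[m]}$ is independent of $X_{\mathcal Z}$. ∎

Since $\dim E_{\mathcal Z}\le nk$, condition (2) holds whenever

$$\dim U_{\mathcal A}\ge n\,(R(\mathcal A)+k),\qquad\mathcal A\ne\emptyset.\tag{3}$$

## IV. Secure Capacity with Fan-In $k$

Call a node other than $S$ *strong* if its min-cut from $S$ is at least $k$. All destinations are strong. For $k=1$, so are all relays.

**Theorem 2.** *On every network, $\mathcal C$ is the set of nonnegative tuples that satisfy (1). It is achieved by time sharing among linear codes in which:*

*(i) every relay transmission combines at most $k$ incoming packets;*

*(ii) every nonzero relay transmission to a strong node is a copy of one incoming packet.*

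*In particular, if all relays are strong, then forwarding achieves $\mathcal C$. Thus $\sigma_1=1$, and $\mu_{k,d}=1$ for $d\ge k$.*

**Outer Bound:** This is (1).

**Achievable Rate Region:** The function $M_{\mathcal A}-k$ is a nonnegative integer on nonempty sets and is submodular on intersecting pairs. The polytope it defines therefore has integer vertices [16]. By time sharing, it suffices to treat an integer tuple $R$.

*Step 1: an auxiliary graph.* Its vertices are $S$, two vertices $e^-,e^+$ for each edge $e$, and a *terminal* $\hat v$ for each strong node $v$. Its arcs are:

- $e^-\to e^+$, for every $e$;
- $S\to e^-$, if $e$ leaves $S$;
- $e^+\to\hat v$, if $e$ enters the strong node $v$;
- a *turn* $f^+\to e^-$, whenever $\mathrm{head}(f)=\mathrm{tail}(e)$.

For a vertex set $\mathcal X$, let $\rho(\mathcal X)$ be the number of arcs that enter it. This function is submodular. Let $R(\mathcal X)$ be the total rate of the destinations whose terminals lie in $\mathcal X$. Call $\mathcal X$ *admissible* if it contains a terminal and not $S$.

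Edge disjoint paths in $\mathcal G$ give arc disjoint paths in the auxiliary graph. Hence (1) and the definition of a strong node imply

$$\rho(\mathcal X)\ge R(\mathcal X)+k\quad\text{for every admissible }\mathcal X.\tag{4}$$

An admissible set is *tight* if equality holds.

*Step 2: deleting turns.* Visit the nodes $v$ in topological order. At $v$, delete turns $f^+\to e^-$ with $\mathrm{head}(e)=v$, one at a time, as long as (4) can be preserved. At this stage, all turns from edges entering $v$ to edges leaving $v$ are still present.

Suppose that, at the end of this stage, an edge $e$ entering $v$ retains $d\ge2$ turns $a_1,\dots,a_d$ into $e^-$. We show that $v$ is not strong and that $d\le k$. Since $a_j$ cannot be deleted and $R$ is integer, $a_j$ enters some tight set $\mathcal X_j$.

We first claim that, if $v$ is strong, then $\mathcal X_j$ can be chosen to contain $\hat v$. Suppose that $\hat v\notin\mathcal X_j$. Then $\mathcal X_j$ contains $f^-$ for some edge $f$ leaving $v$. Otherwise, removing $e^-$ and $e^+$ from $\mathcal X_j$ would lose the entering arc $a_j$ and create no new one, contrary to (4). In particular, $v$ is a relay.

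Now add $h^+$ to $\mathcal X_j$ for every edge $h$ entering $v$. Each added vertex has only one incoming arc, and its turn to $f^-$ no longer enters the set. So $\rho$ does not increase. Then add $\hat v$, which changes neither $\rho$ nor $R$. The new set is tight. The arc $a_j$ still enters it, because the tail of $a_j$ belongs to an edge entering $\mathrm{tail}(e)\ne v$. This proves the claim.

Next, let $\mathcal Y$ be any set that avoids $S$ and has $\rho(\mathcal Y)\le R(\mathcal Y)+k$. The set $\mathcal Y\cup\mathcal X_j$ is admissible, so

$$\rho(\mathcal Y\cap\mathcal X_j)\le\rho(\mathcal Y)+\rho(\mathcal X_j)-\rho(\mathcal Y\cup\mathcal X_j)\le R(\mathcal Y\cap\mathcal X_j)+k.$$

By induction, $\mathcal X=\bigcap_j\mathcal X_j$ satisfies $\rho(\mathcal X)\le R(\mathcal X)+k$. All of $a_1,\dots,a_d$ enter $\mathcal X$, and $e^-$ has one outgoing arc. Therefore

$$\rho(\mathcal X\setminus\{e^-\})\le\rho(\mathcal X)-d+1<R(\mathcal X)+k.$$

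By (4), $\mathcal X$ contains no terminal. The claim then shows that $v$ is not strong. Also $R(\mathcal X)=0$, so $d\le\rho(\mathcal X)\le k$.

*Step 3: the code.* Take $n=1$ and one input coordinate per edge leaving $S$. Every other edge carries a linear combination over its retained turns. By (4) and Menger's theorem, each nonempty $\mathcal A$ is reached by $R(\mathcal A)+k$ edge disjoint paths that use only retained turns.

Routing along these paths shows that a minor of that order is a nonzero polynomial in the coding coefficients, as in [17]. Over a large field, one choice of nonzero coefficients thus gives (3) for all $\mathcal A$. After rescaling, each edge with one retained turn carries an exact copy. Lemma 1 completes the proof. ∎

**Remark 2.** When all relays are strong, Step 2 produces a two-layer network that supports $R$. Its relays are the edges leaving $S$. Unlike the child network of [1], it depends on $R$ and need not preserve all min-cuts. It is found in polynomial time, since (4) can be tested with one maximum flow computation per terminal.

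## V. Secure Rates with Fan-In Below $k$

### A. Networks Used for the Outer Bounds

We build networks from *cells*. A cell is an edge with its own tail and head. A cell *feeds* another cell if an edge joins the head of the first to the tail of the second. In the same way, the source can feed a cell, and a cell can feed a destination. A *fresh* cell is fed only by the source. A *path of cells* starts at a fresh cell, and each of its cells feeds the next.

In a network of cells, a *$(b,g)$-group* consists of a set $\mathcal B$ of $b$ cells and $g$ paths of cells $\mathcal P_1,\dots,\mathcal P_g$, with two properties.

- **(G1)** Each cell of $\mathcal P_i$ after the first is fed only by its predecessor and by cells of $\mathcal B$.
- **(G2)** There are $b$ paths of cells, ending at the cells of $\mathcal B$, that together with $\mathcal P_1,\dots,\mathcal P_g$ are pairwise disjoint.

Given a list of such groups and $k\ge b+g$, we *complete* the network as follows. For each group, add $k-b$ new fresh cells and $g$ destinations. The $i$-th destination is fed by these new cells, by $\mathcal B$, and by the last cell of $\mathcal P_i$. The *tap set* $\mathcal Z$ of the group consists of its new cells and $\mathcal B$, so $|\mathcal Z|=k$.

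**Lemma 3.** *In a completed network, $\mathbf 1\in\mathcal C$ and the sum capacity is $m$. For each group and each $w\in\mathcal P_i$, the set $\mathcal Z\cup\{w\}$ separates $S$ from the $i$-th destination of the group.*

*Proof.* Suppose that $\mathcal A$ meets $t$ groups and has $a$ destinations in one of them. By (G2),

$$M_{\mathcal A}\ge b+a+t(k-b)\ge k+a+(t-1)g\ge k+|\mathcal A|.$$

Hence $\mathbf 1\in\mathcal C$ by Theorem 2. Each destination has $k+1$ incoming edges, so no rate exceeds one. The separation statement follows from (G1). ∎

### B. The Loss

**Theorem 4.** *For $1\le d<k$,*

$$\mu_{k,d}\le\min\left\{\frac dk,\ 2^{-\lfloor (k-1)/(2d-1)\rfloor}\right\}.$$

*Moreover, $\mu_{k,1}=0$ for every $k\ge2$.*

*Proof.* Choose $r\ge2$ and $L\ge1$ with $L(r-1)\le k-1$. Arrange cells in a complete $r$-ary tree of depth $L$. The leaves are fresh, and each cell feeds its neighbor toward the root $o$. For each leaf, form a group with $g=1$. Its path runs from the leaf to $o$, and $\mathcal B$ consists of the $L(r-1)$ other cells that feed this path. Complete the network, so that $m=r^L$.

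Consider a scheme of fan-in $d$, and let $\mathcal Z$ be the tap set of leaf $i$. Secrecy and decodability give

$$nR_i=H(W_i\mid X_{\mathcal Z})\le H(X_o\mid X_{\mathcal Z})\le\sum_sH(X_{s,o}\mid X_{s,\mathcal Z}).$$

The term for $s$ is at most $nc_s(o)$. By (G1), it is zero unless every cell after the leaf uses its predecessor on the path in stream $s$. For each $s$, this holds for at most $d^L$ leaves. Thus $R([m])\le d^L$, and Lemma 3 gives $\mu_{k,d}\le(d/r)^L$.

The two bounds follow from $(r,L)=(k,1)$ and from $r=2d$ with $L$ maximal. The last statement is proved in Appendix A. ∎

**Example:** Take $d=1$, $r=2$ and $L=k-1$. Then $k=1+\log_2m$, the sum capacity is $m$, and forwarding achieves a sum rate of at most one. Forwarding is here no better than serving one destination at a time.

## VI. Separable Schemes for Arbitrary $m$

**Theorem 5.** *For every $k\ge2$ we have $\frac1{k+1}\le\sigma_k\le\frac56$. For every integer $L$ with $8\ln k<L<k$,*

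$$\sigma_k\le\frac{1}{(k-L)\left(1-\frac{8\ln k}{L}\right)}.\tag{5}$$

*Consequently, $\sigma_k=\frac1k\left(1+O\left(\sqrt{\ln k/k}\right)\right)$ as $k\to\infty$.*

The last statement follows by taking $L=\lceil\sqrt{8k\ln k}\,\rceil$.

**Outer Bound:** Let $\lambda_s(i,\mathcal Z)$ be the minimum of $\sum_{e\in\mathcal F}c_s(e)$ over the edge sets $\mathcal F$ such that $\mathcal Z\cup\mathcal F$ separates $S$ from $D_i$.

**Lemma 6.** *For all $\mathcal A\subseteq[m]$ and $|\mathcal Z|\le k$, every separable scheme satisfies*

$$R(\mathcal A)\le\sum_{s:\,\mathcal J_s\cap\mathcal A\ne\emptyset}\ \min_{i\in\mathcal J_s}\lambda_s(i,\mathcal Z)\le\sum_s\max_{i\in\mathcal A}\lambda_s(i,\mathcal Z).$$

*Proof.* The messages $W_{\mathcal A}$ are determined by the payloads with $\mathcal J_s\cap\mathcal A\ne\emptyset$. Hence

$$nR(\mathcal A)=H(W_{\mathcal A}\mid X_{\mathcal Z})\le\sum_{s:\,\mathcal J_s\cap\mathcal A\ne\emptyset}H(P_s\mid X_{s,\mathcal Z}).$$

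Let $i\in\mathcal J_s$, and let $\mathcal Z\cup\mathcal F$ separate $S$ from $D_i$. Then $P_s$ is a function of $X_{s,\mathcal Z\cup\mathcal F}$, so its term is at most $n\sum_{e\in\mathcal F}c_s(e)$. ∎

Say that a set $\mathcal T$ of cells *captures* a group if it contains one of the paths $\mathcal P_i$ of that group. The next lemma reduces the converse to a combinatorial statement.

**Lemma 7.** *Consider a completed network, a probability measure $\nu$ on its cells, and a constant $C$. Suppose that every set $\mathcal T$ captures at most a fraction $C\nu(\mathcal T)$ of the groups. Then every separable scheme has $R([m])\le Cm/g$.*

*Proof.* Put $\mathcal T_{s,\tau}=\{w:c_s(w)\ge\tau\}$. By Lemmas 3 and 6, the total rate of a group is at most

$$\sum_s\max_i\min_{w\in\mathcal P_i}c_s(w)=\sum_s\int_0^1\mathbb 1\{\mathcal T_{s,\tau}\text{ captures the group}\}\,d\tau.$$

Its average over the $m/g$ groups is therefore at most

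$$C\sum_s\int_0^1\nu(\mathcal T_{s,\tau})\,d\tau=C\sum_w\nu(w)\sum_sc_s(w)\le C.\qquad∎$$

To prove (5), we need $C$ close to one and $b$ much smaller than $g$. All paths of a group will therefore share the same few side inputs.

*The network.* Level $0$ consists of $N$ fresh cells. For $0\le l<L$, level $l+1$ has one cell for each ordered pair $(u,u')$ of cells of level $l$, fed by $u$ and $u'$. A cell of level $l$ is thus a word of length $2^l$ over $[N]$.

Put $b=L$ and $g=k-L$. A group is specified by:

- a cell $\beta_l$ of level $l$ and a side, left or right, for each $0\le l<L$;
- cells $p_1,\dots,p_g$ of level $0$.

We require all $2^L-1+g$ letters in these words to be distinct. Set $\mathcal B=\{\beta_0,\dots,\beta_{L-1}\}$. The path $\mathcal P_i$ starts at $w_0=p_i$ and continues with $w_{l+1}=(w_l,\beta_l)$ or $(\beta_l,w_l)$, according to the side.

Property (G1) is immediate. For (G2), reach each $\beta_l$ through its own subwords. These paths and the $\mathcal P_i$ are disjoint because the letters are distinct. We include all such groups and complete the network.

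*The capture probability.* Fix $\mathcal T$, and let $\pi_l$ be its density in level $l$. Let $\nu$ pick a uniform level and then a uniform cell in it, so that

$$\pi:=\nu(\mathcal T)=\frac1{L+1}\sum_{l=0}^L\pi_l.$$

First draw all letters and sides independently and uniformly, ignoring distinctness. Define functions on the levels by $\theta_0=\mathbb 1_{\mathcal T}$ and

$$\theta_{l+1}(u,u')=\mathbb 1_{\mathcal T}(u,u')\,\frac{\theta_l(u)+\theta_l(u')}{2}.$$

By induction, $w_l$ is uniform on level $l$, and $\theta_l(w_l)$ is the conditional probability that $w_0,\dots,w_l\in\mathcal T$ given $w_l$. Hence $\Pr\{\mathcal P_i\subseteq\mathcal T\}=\mathbb E\theta_L$.

Since $\theta_l$ vanishes outside $\mathcal T$, the Cauchy–Schwarz inequality gives $(\mathbb E\theta_l)^2\le\pi_l\,\mathbb E\theta_l^2$. Since $u$ and $u'$ are independent,

$$\mathbb E\theta_{l+1}^2\le\frac{\mathbb E\theta_l^2+(\mathbb E\theta_l)^2}{2}\le\frac{1+\pi_l}{2}\,\mathbb E\theta_l^2\le \exp\left(-\frac{1-\pi_l}{2}\right)\mathbb E\theta_l^2.$$

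We have $\mathbb E\theta_0^2=\pi_0$ and $\sum_{l<L}(1-\pi_l)\ge(L+1)(1-\pi)-1$. Also $\sqrt{\pi_0\pi_L}\le(L+1)\pi/2$. Therefore

$$\mathbb E\theta_L\le\sqrt{\pi_0\pi_L}\,\exp\left(-\frac14\sum_{l<L}(1-\pi_l)\right)\le(L+1)\,\pi\exp\left(-\frac{L(1-\pi)}4\right).$$

Put $\varepsilon=(8\ln k)/L$. We consider two cases.

- **Case 1:** $\pi\le1-\varepsilon$. A union bound over the $g$ paths shows that the capture probability is at most $g(L+1)\pi/k^2\le\pi$.
- **Case 2:** $\pi>1-\varepsilon$. The capture probability is at most $1\le\pi/(1-\varepsilon)$.

A uniform group is obtained by conditioning on distinct letters. This event has a probability $\delta_N$ that does not depend on $\mathcal T$ and tends to one as $N\to\infty$. Thus Lemma 7 applies with $C=1/(\delta_N(1-\varepsilon))$. Since $\mathbf 1\in\mathcal C$, letting $N\to\infty$ proves (5).

*The bound $5/6$.* Take fresh cells $u,v$ and three cells $w_1,w_2,w_3$, each fed by both. For each pair $\{a,a'\}\subset[3]$, add $k$ fresh cells and two destinations fed by them. One destination is also fed by $w_a$, and the other by $w_{a'}$. The count in Lemma 3, with $b=0$ and $g=2$, shows that $\mathbf 1\in\mathcal C$.

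Put $x_{s,a}=\min\{c_s(w_a),\,c_s(u)+c_s(v)\}$. Apply Lemma 6 to each pair, with its $k$ fresh cells tapped. This gives

$$R([6])\le\sum_s\sum_{a<a'}\max\{x_{s,a},x_{s,a'}\}\le\sum_s\Big(\max_ax_{s,a}+\sum_ax_{s,a}\Big)\le2+3=5.$$

**Achievable Rate Region:** Let $R\in\mathcal C$ be rational. For a fraction $k/(k+1)$ of the block, run a linear multicast of rate $k+1$ to all destinations [17]. For the rest of the block, route separate symbols to the destinations at rates $R$, which is possible because $R(\mathcal A)\le M_{\mathcal A}$. Then

$$\dim U_{\mathcal A}=n\left(k+\frac{R(\mathcal A)}{k+1}\right),\qquad\mathcal A\ne\emptyset.$$

By (3), this separable scheme achieves $R/(k+1)$. This proves Theorem 5. ∎

Three destinations already suffice for a strict loss.

**Example:** Let $m=3$ and $k=9$. For each permutation $(i,j,l)$ of $[3]$, take fresh cells $u,v$ and a cell $w$ fed by both. Let $w$ feed all destinations, $u$ feed $D_i$, and $v$ feed $D_j$. Then $M_{\mathcal A}=10$ for singletons and $M_{\mathcal A}=12$ for larger sets, so $\mathbf 1\in\mathcal C$.

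Suppose that a separable scheme has all rates at least $1-\eta$. Call a stream *partial* if $\mathcal J_s\ne[3]$. Fix one triple $u,v,w$, and for each destination tap the nine cells other than $w$ that feed it. By Lemma 6, the streams addressed to that destination have total share at least $1-\eta$ on $w$. So partial streams have total share at most $3\eta$ on $w$.

For $D_i$, the same taps give $1-\eta\le\sum_s\min\{c_s(v),c_s(w)\}$. Hence partial streams have total share at most $4\eta$ on $v$, and likewise on $u$. Now apply Lemma 6 with $\mathcal A=[3]$, tapping nine of the cells that feed $D_1$. The streams addressed to everyone contribute at most $1$. The twelve fresh cells form a cut, so the partial streams contribute at most $48\eta$. Thus $3-3\eta\le1+48\eta$, that is, $\eta\ge2/51$.

## VII. Separable Schemes for Arbitrary $k$

The networks behind (5) are very large. We now determine the loss in terms of $m$, using networks of polynomial size. The *symmetric capacity* is the largest $r$ with $r\mathbf 1\in\mathcal C$.

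**Theorem 8.** *On every network with $m$ destinations, and for every $k$, separable schemes achieve a fraction $1/\sqrt m$ of the symmetric capacity and a fraction $1/(2\sqrt m)$ of the sum capacity. Conversely, for every square $m\ge4$ there is a network with $O(m^2\log m)$ edges and $k=O(m\log m)$ on which they achieve at most a fraction $3/\sqrt m$ of either.*

**Outer Bound:** Let $g=\sqrt m$, and let $L$ be the least integer with $1.1^L\ge g^2$. Take $L$ levels of $g$ *main* cells, the first level being fresh. For each pair of main cells $u,w$ in consecutive levels, add a fresh cell $z_{uw}$ and a cell $y_{uw}$. The cell $y_{uw}$ is fed by $u$ and $z_{uw}$, and it feeds $w$.

An ordering of each level defines a group. The path $\mathcal P_i$ visits the $i$-th main cell of each level, through the corresponding cells $y_{uw}$. The set $\mathcal B$ contains $z_{uw}$ if $y_{uw}$ lies on one of these paths, and contains $y_{uw}$ otherwise.

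Then (G1) holds by construction. So does (G2), because each $y_{uw}\in\mathcal B$ is reached through $z_{uw}$. We have $b=(L-1)g^2$, and we set $k=b+g$.

Appendix B shows that $g$ such groups can be chosen so that Lemma 7 applies with $C=3$ and $\nu$ uniform on the main cells. The completed network has $m$ destinations and $\mathbf 1\in\mathcal C$. Every separable scheme on it has $R([m])\le3\sqrt m$.

**Achievable Rates:** Let $r\mathbf 1\in\mathcal C$, with $r$ rational. For half of the block, multicast to all destinations at rate $\min_iM_{\{i\}}\ge k+r$. Divide the other half into $m$ equal phases. In phase $j$, route separate symbols at rate $r+k$ to $D_j$ and at rate $r$ to every other destination. This flow exists because $r|\mathcal A|+k\le M_{\mathcal A}$ for every nonempty $\mathcal A$.

The phases use disjoint input coordinates, so the right side of (2) is a sum over phases. Fix $\mathcal A\ne\emptyset$ and $\mathcal Z$. The multicast contributes at least $nr/2$. Each phase $j\in\mathcal A$ delivers rate $r|\mathcal A|+k$ to $\mathcal A$, of which the adversary sees at most $k$. The right side of (2) is therefore at least

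$$\frac{nr}{2}\left(1+\frac{|\mathcal A|^2}{m}\right)\ge\frac{nr|\mathcal A|}{\sqrt m}.$$

By Lemma 1, the common rate $r/\sqrt m$ is achieved by a separable scheme.

For the sum capacity, take $R\in\mathcal C$ with $R_1\ge\dots\ge R_m$. Applying this scheme to the first $t$ destinations, with $r=R_t$, gives sum rate $R_t\sqrt t$. Finally,

$$R([m])\le\Big(\max_tR_t\sqrt t\Big)\sum_{t=1}^m\frac1{\sqrt t}\le2\sqrt m\,\max_tR_t\sqrt t.$$

This proves Theorem 8. ∎

**Remark 3.** We do not determine $\sigma_k$ exactly for fixed $k\ge2$, nor whether $\mu_{k,d}$ is positive for $2\le d<k$.

## Appendix A: Proof That $\mu_{k,1}=0$ for $k\ge2$

Fix $N\ge3$ and $L\ge2$. We define *pairs* of cells recursively. The only pair of depth $0$ consists of two fresh cells. For each pair $\Pi$ of depth $l<L$, create $N$ new cells, each fed by both cells of $\Pi$. Any two of these cells form a pair of depth $l+1$, called a *successor* of $\Pi$.

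Each pair of depth $L$ feeds its own destination, which is also fed by $k-1$ fresh cells of its own. Every pair is reached by two disjoint paths of cells. Hence

$$M_{\mathcal A}\ge2+(k-1)|\mathcal A|\ge k+|\mathcal A|,$$

and $\mathbf 1\in\mathcal C$.

Choose a destination $D_i$ uniformly, and let $\Pi_0,\dots,\Pi_L$ be the pairs that lead to it. Each $\Pi_{l+1}$ is a uniform successor of $\Pi_l$. Write $\Pi_l=\{u,v\}$. This pair and the $k-1$ private cells separate $S$ from $D_i$. The adversary may tap the private cells and either one of $u,v$. Adding the two resulting bounds gives

$$2nR_i\le\sum_s\Delta_s(\Pi_l),\qquad\Delta_s(\{u,v\})=H(X_{s,u}\mid X_{s,v})+H(X_{s,v}\mid X_{s,u}).\tag{6}$$

Fix a stream $s$ of a scheme with fan-in one, and write $H(u)$ for $H(X_{s,u})$. For a pair $\Pi=\{u,v\}$, define

$$h(\Pi)=H(X_{s,u},X_{s,v}),\quad a(\Pi)=\max\{H(u),H(v)\},\quad\gamma(\Pi)=|H(u)-H(v)|.$$

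Then $\Delta_s=2(h-a)+\gamma$. Each of the $N$ cells below $\Pi$ is a function of a single cell of $\Pi$. Thus $h$ and $a$ do not increase along successors, and both are at most $h_s:=h(\Pi_0)$. Let $\Pi'$ be a uniform successor of $\Pi$.

Among any three cells below $\Pi$, two are functions of the same cell of $\Pi$. So $h(\Pi')\le a(\Pi)$ with probability at least $1/3$, and

$$h(\Pi)-a(\Pi)\le3\,\mathbb E[h(\Pi)-h(\Pi')].\tag{7}$$

Next, order the cells $w_1,\dots,w_N$ below $\Pi$ so that the numbers $y_j=a(\Pi)-H(w_j)\ge0$ are nonincreasing. The pair $\Pi'$ contains $w_1$ with probability $2/N$. Otherwise $\gamma(\Pi')\le y_2$. Moreover, $a(\Pi)-a(\Pi')$ equals $y_2$ when $\Pi'=\{w_1,w_2\}$. Hence

$$\mathbb E\,\gamma(\Pi')\le\frac{2h_s}{N}+\binom N2\,\mathbb E[a(\Pi)-a(\Pi')].\tag{8}$$

The differences in (7) and (8) telescope along the chain, so

$$\sum_{l=1}^{L-1}\mathbb E\,\Delta_s(\Pi_l)\le\left(6+\binom N2+\frac{2(L-1)}N\right)h_s.$$

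We have $\sum_sh_s\le2n$. Summing over the streams and using (6), we obtain

$$\frac{R([m])}{m}\le\frac{6+\binom N2}{L-1}+\frac2N.$$

With $L=N^3$, the right side tends to zero as $N\to\infty$. ∎

## Appendix B: Choice of the Groups in Theorem 8

Choose $g$ groups independently, each from independent uniform orderings of the $L$ levels. If a set captures a group, then it contains all main cells of one path of that group. It therefore suffices to consider sets $\mathcal T$ of main cells, and to say that $\mathcal T$ *hits* a group when this happens.

Let $|\mathcal T|=t$ and $\pi=t/(Lg)=\nu(\mathcal T)$. We need $\mathcal T$ to hit at most $3\pi g=3t/L$ groups. This is trivial if $t=0$ or $\pi\ge1/3$, so assume otherwise.

Let $t_l$ be the number of cells of $\mathcal T$ in level $l$. By a union bound and the inequality of arithmetic and geometric means, a given group is hit with probability at most

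$$g\prod_{l=1}^L\frac{t_l}{g}\le g\pi^L.$$

Put $j=\lfloor3t/L\rfloor+1$. Since $g^2\le1.1^L$, the probability that at least $j$ groups are hit is at most

$$\binom gj(g\pi^L)^j\le(1.1\,\pi)^{Lj}\le(1.1\,\pi)^{3t}.$$

There are $\binom{Lg}{t}\le(\mathrm e/\pi)^t$ sets of size $t$. The probability that some set violates the requirement is thus at most

$$\sum_{t\ge1}\left(\frac{1.1^3\,\mathrm e}{9}\right)^t\le\sum_{t\ge1}0.41^t<1.$$

Hence a suitable choice of the $g$ groups exists. ∎
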